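# Approximate Planning with Linear or Noisy Count Thresholds in Time Polylogarithmic in the Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifting makes decentralised partially observable Markov decision problems (DecPOMDPs) tractable in the number $N$ of agents. The known dependence on $N$ is logarithmic for isomorphic models and polynomial for counting models. This paper extends the logarithmic dependence, up to an additive error $\epsilon$, to counting models whose transitions and rewards depend on thresholds on action counts. Observations are independent given the state, and rewards lie in $[-1,1]$. The horizon and the numbers of states, actions, observations, and partitions are fixed.

For linear thresholds, a deterministic algorithm finds an $\epsilon$-optimal joint policy among polynomially many candidates in the model size and $1/\epsilon$. The number of candidates is independent of $N$, and the number of arithmetic operations grows as $\log N$. The same holds for polynomial thresholds of fixed degree if actuator noise gives every action a probability bounded away from zero. Unless P = NP, the result for linear thresholds cannot be made exact, and the result for quadratic thresholds fails without noise.

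## 1 INTRODUCTION

In a DecPOMDP, a team of agents acts on private observations to earn a common reward. Swarms such as nanoscale medical systems have few types of agents but enormous numbers of each type. Their effect on the environment is typically collective: a treatment works if enough devices release their load, and does harm if too many do. The size of such a swarm takes only $O(\log N)$ bits to write down, so even a planner that is polynomial in $N$ is exponential in its input.

Braun et al. [2022] lift DecPOMDPs by partitioning the agents into indistinguishable groups. For *isomorphic* models, their Theorem 3 gives a policy space independent of $N$ and an evaluation cost logarithmic in $N$. These models cannot express proportions of agents. *Counting* models can, and Karabulut and Braun [2026] solve them with a policy space and cost polynomial in $N$. The question is whether collective effects are compatible with the much better bounds of the isomorphic case.

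For a fixed horizon and fixed numbers of states, actions, observations, and partitions, this paper contributes:

1. *Threshold DecPOMDPs*, which have conditionally independent observations and, up to an arbitrarily small error, include the isomorphic models whose transition function factorises exactly.
2. An additive approximation scheme with a candidate set independent of $N$ and a cost logarithmic in $N$, for linear thresholds and for fixed-degree thresholds with actuator noise (Theorem 1).
3. For linear thresholds, an approximate answer to the question of how many agents a goal requires, with no prior bound on that number (Corollary 1.2).
4. Hardness results for relative error and for noise-free quadratic thresholds (Theorem 2).

Braun et al. [2022] already suggest that limits on counts or coarser histograms might prune the search, without giving a guarantee. Counted policies are due to Karabulut and Braun [2025, 2026]. Mean-field results for teams [Sanjari et al., 2024] rely on continuity in the empirical distribution, which thresholds lack. Splitting a sum of independent vectors into a discrete and a Gaussian part is an idea from work on anonymous games and Poisson multinomial distributions [Daskalakis et al., 2015, 2016]. The covers constructed there necessarily grow polynomially with $N$. Integer programming in fixed dimension is a standard tool for multiplicities given in binary [Goemans and Rothvoss, 2014]. The new step here is to combine it with real algebraic geometry, so that exact counts and fluctuations of order $\sqrt N$ are handled together without enumerating scales up to $N$.

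Section 2 fixes notation and collects known results. Section 3 presents the model, the algorithm, and the lower bounds, followed by a discussion. Section 4 concludes.

## 2 BACKGROUND AND NOTATION

### 2.1 COUNTING DECPOMDPS

The agents form $K$ partitions of sizes $\boldsymbol n=(n_1,\dots,n_K)$, with $n_k\ge1$ and $N=\sum_k n_k$. Partition $k$ has actions $A_k$ and observations $O_k$. The state set is $S$, and the steps are $t=0,\dots,\tau-1$.

**Definition 1.** *In a* counting model, *the transition function $T(s'\mid s,c)$ and the reward $R(s,c)$ depend on the joint action only through its histogram $c=(c_{k,a})$, where $c_{k,a}$ agents of partition $k$ execute $a$. The state $s_0$ has a prior $P_0$. At each step $t\ge1$, a joint observation is drawn given $s_t$, from a law invariant under permutations within partitions. A* local policy *maps each history $(o_1,\dots,o_t)$, $0\le t<\tau$, to an action. The* utility *of a joint policy is $\mathbb E\sum_t\gamma^tR(s_t,c_t)$, with $\gamma\in[0,1]$.*

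Let $\Pi_k$ be the set of local policies of partition $k$, and let $\Pi$ be the disjoint union of these sets. By symmetry, the utility depends only on the number $m_\pi$ of agents following each $\pi$. We write it as $U(m)$. A *counted policy* for $\boldsymbol n$ is a vector $m\in\mathbb Z_{\ge0}^\Pi$ with

$$\sum_{\pi\in\Pi_k}m_\pi=n_k\qquad(k=1,\dots,K).\tag{1}$$

It is *$\epsilon$-optimal* if its utility is within $\epsilon$ of the maximum over all joint policies.

The *dimensions* are $|S|$, $|A_k|$, $|O_k|$, $K$, $\tau$, and a degree bound $d$. They are fixed throughout, and the constants and exponents in $O(\cdot)$ and $\mathrm{poly}(\cdot)$ may depend on them. Distances between vectors use the maximum norm, and TV denotes total variation distance.

### 2.2 COMPLEXITY RESULTS

In this convention, Theorem 3 of Braun et al. [2022] searches $O(1)$ policies at a cost of $O(\log N)$ each. Theorem 5 of Karabulut and Braun [2026] covers all $\prod_k\binom{n_k+|\Pi_k|-1}{|\Pi_k|-1}$ counted policies at a cost of $\mathrm{poly}(N)$ each.

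We use three classical results, each for a fixed number of variables.

- **(F1)** [Basu et al., 2006, Ch. 13] Given $q$ integer polynomials of fixed degree with $\beta$-bit coefficients, all sign vectors that they attain at real points can be listed with $\mathrm{poly}(q)$ arithmetic operations on integers of $\beta\,\mathrm{poly}(q)$ bits. Each such sign vector is attained at a point of norm at most $2^{\beta\,\mathrm{poly}(q)}$.
- **(F2)** [Lenstra, 1983] In polynomial time, one can find an integer point of a rational polyhedron or decide that there is none.
- **(F3)** [Cook et al., 1986, with zero objective] Let $A$ be an integer matrix with $h$ columns whose subdeterminants have absolute value at most $\Delta$. If $\{x:Ax\le b\}$ contains an integer point, then each of its points is within $h\Delta$ of one of its integer points.

## 3 THRESHOLD DECPOMDPS

This section first determines what isomorphic symmetry can express and defines a larger class. It then approximates the random action counts and uses the approximation to build a set of candidates that does not grow with $N$.

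### 3.1 FROM ISOMORPHIC SYMMETRY TO THRESHOLDS

A *transversal* picks one agent from each partition. An isomorphic model multiplies a transition factor $\phi\ge0$, and adds a reward factor $\psi$, over all transversals. For $\boldsymbol a=(a_1,\dots,a_K)$, put $c^{\boldsymbol a}=\prod_kc_{k,a_k}$. After scaling the reward so that $|\psi|\le1$ and $|R|\le1$, the two combinations are

$$\Phi(s',s,c)=\prod_{\boldsymbol a}\phi(s',s,\boldsymbol a)^{c^{\boldsymbol a}},\qquad R(s,c)=\sum_{\boldsymbol a}\psi(s,\boldsymbol a)\prod_k\frac{c_{k,a_k}}{n_k}.\tag{2}$$

There are two ways to obtain a transition function from $\Phi$. We call the model *strict* if $T=\Phi$, which is the literal factorisation in Definition 3 of Braun et al. [2022]. We call it *normalised* if $T(s'\mid s,c)=\Phi(s',s,c)/\sum_{s''}\Phi(s'',s,c)$, with a nonzero denominator.

**Lemma 1.** *In a strict isomorphic model, $T$ does not depend on the actions of any partition with $n_k\ge2$. The utility of a joint policy is the average, over all transversals, of their utilities in one $K$-agent DecPOMDP.*

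*Proof.* Fix $s$ and all actions outside partition $k$. Let $T_a$ be the next-state distribution when the whole partition plays $a$. If its agents play $a_1,\dots,a_{n_k}$, then Eq. (2) and the AM–GM inequality give

$$T(s')=\prod_iT_{a_i}(s')^{1/n_k}\le\frac1{n_k}\sum_iT_{a_i}(s').$$

Both sides sum to 1 over $s'$. So equality holds for every $s'$, which forces all $T_{a_i}$ to agree. As $n_k\ge2$, any two actions can occur together, and the first claim follows.

Partitions of size one belong to every transversal. Hence the state and the observations of a transversal evolve as in a $K$-agent DecPOMDP, whose sensor $\Omega^\circ$ is the marginal of the joint sensor on a transversal. Linearity of expectation gives the second claim. ∎

Under the strict reading, one policy per partition is therefore optimal, as Lemma 3 of Braun et al. [2022] states. The reason is that a swarm cannot influence the state at all.

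Under the normalised reading, a swarm can influence the state, but sharing a policy may lose almost everything. Take $K=1$, $N$ even, two actions, and three next states with factors $(2,2)$, $(3,1)$, and $(1,3)$. Reward only the first of these states. A common action reaches it with probability $2^N/(2^N+3^N+1)$, which tends to 0. An even split reaches it with probability $2^N/(2^N+2\cdot3^{N/2})$, which tends to 1. The next definition allows for such effects.

**Definition 2.** *A* threshold model *of degree $d$ consists of a rational prior and discount factor, together with*

- *rational sensors $\Omega_k(o\mid s)$, from which the agents observe independently given the state,*
- *rational actuators $\nu_k(a'\mid a)$: independently at each step, an agent choosing $a$ executes $a'$ with this probability, without observing $a'$,*
- *integer polynomials $g_1,\dots,g_J$ of degree at most $d$ in the histogram $c$ of executed actions, called* tests, *with $J\ge1$, and*
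- *a Boolean circuit that maps a state and any vector in $\{-1,0,1\}^J$ to a rational next-state distribution and a rational reward in $[-1,1]$.*

*Applying the circuit to $s$ and $(\operatorname{sgn}g_j(c))_j$ defines $T(\cdot\mid s,c)$ and $R(s,c)$. The* size *$L$ is the bit length of this description, which does not include $\boldsymbol n$. The model is* $\eta$-noisy *if all $\nu_k(a'\mid a)\ge\eta>0$.*

Exact actuators, where $\nu_k$ is the identity, are allowed. Averaging over the actuators yields a counting model for every $\boldsymbol n$. Since $n_k=\sum_ac_{k,a}$, linear tests express proportions as well as absolute quorums, majorities, and exact counts. Note that $T$ and $R$ are also defined at real vectors $c$.

**Lemma 2.** *Each of the following models, with rational tables, can be replaced by a threshold model that changes the utility of every joint policy by at most $\epsilon$.*

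*(a) A strict isomorphic model, given by the $K$-agent DecPOMDP of Lemma 1. The degree is 1, and there are $O(1/\epsilon)$ tests.*

*(b) A normalised isomorphic model with given $\boldsymbol n$, and with sensors and actuators as in Definition 2. The degree is at most $K$. It is 1 if $\phi$ is given as a product $\prod_k\phi_k(s',s,a_k)$.*

*Both constructions take time polynomial in the size of the tables, $\log N$, and $1/\epsilon$.*

*Proof.* Let $\delta$ be the reciprocal of an integer and a sufficiently small multiple of $\epsilon$. Changing the entries of $T$ and $R$ by $O(\delta)$ changes utilities by $O(\delta)$. We clear denominators in all tests.

The linear tests $c_{k,a}-i\delta\sum_{a'}c_{k,a'}$, $0\le i\le1/\delta$, determine each fraction $c_{k,a}/n_k$ within $\delta$. They therefore determine the reward in Eq. (2) within $O(\delta)$. They also reveal which counts are zero.

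(a) These tests reveal the actions of the partitions of size one, and hence $T$. Extend the state by a tuple drawn from $\Omega^\circ$, and let all agents of partition $k$ observe its $k$-th entry. Observations are now deterministic given the state, and thus independent. The $K$-agent DecPOMDP is unchanged, so utilities change only through the rounding of $R$.

(b) The zero counts determine which $\Phi(s',s,c)$ vanish. For the remaining $s'$,

$$\ell_{s'}(c):=\ln\Phi(s',s,c)=\sum_{\boldsymbol a:\,\phi(s',s,\boldsymbol a)>0}c^{\boldsymbol a}\ln\phi(s',s,\boldsymbol a)$$

has degree at most $K$. In the product case it equals $\sum_k(\prod_{l\ne k}n_l)\sum_ac_{k,a}\ln\phi_k(s',s,a)$, summed over positive factors, which is linear in $c$.

Round the coefficients to precision $\delta N^{-K}$ to obtain $\tilde\ell_{s'}$. For every $s,s',s''$, add the tests $\tilde\ell_{s''}-\tilde\ell_{s'}-i\delta$ with $|i|\le\delta^{-2}$. They determine each difference $\ell_{s''}-\ell_{s'}$, clipped to $[-1/\delta,1/\delta]$, within $O(\delta)$. Hence they determine $T(s'\mid s,c)=1/\sum_{s''}e^{\ell_{s''}-\ell_{s'}}$ within $O(\delta)$, where the sum runs over the non-vanishing $s''$. The circuit computes these approximations and normalises them, returning a default on inconsistent inputs. ∎

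### 3.2 APPROXIMATING THE ACTION COUNTS

Fix a state sequence $\sigma=(s_0,\dots,s_{\tau-1})$ and a policy $\pi\in\Pi_k$. Draw independent observations from $\Omega_k(\cdot\mid s_t)$, apply $\pi$, and then apply the actuator. Let $p^\sigma_\pi$ be the resulting distribution of the executed sequence $\alpha\in A_k^\tau$. All these probabilities have a common denominator $D=2^{O(L)}$.

For a real array $x=(x_{\pi,\alpha})$, define

$$c_t(x)_{k,a}=\sum_{\pi\in\Pi_k}\ \sum_{\alpha:\alpha_t=a}x_{\pi,\alpha},$$

$$F_\sigma(x)=P_0(s_0)\Big(\prod_{t<\tau-1}T(s_{t+1}\mid s_t,c_t(x))\Big)\sum_{t<\tau}\gamma^tR(s_t,c_t(x)).$$

The probability of a trajectory is the product of the prior, the transition terms, and each agent's sensor and actuator terms. For fixed $\sigma$, summing out the observations of an agent following $\pi$ leaves $p^\sigma_\pi$. Therefore,

$$U(m)=\sum_\sigma\mathbb E\,F_\sigma(X^\sigma),\qquad X^\sigma_\pi\sim\mathrm{Mult}(m_\pi,p^\sigma_\pi)\text{ independently over }\pi.\tag{3}$$

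No conditioning on $\sigma$ is involved, since the transition terms are part of $F_\sigma$.

Call a function a *$B$-function* if it has values in $[-1,1]$ and depends only on the signs of $B$ real polynomials of degree at most $d$. This property is preserved by affine substitutions and by fixing arguments. In particular, $F_\sigma/\tau$ is a $\tau J$-function.

The next three lemmas concern one probability vector $p$ of fixed length, with its zero entries removed. Let $p_*$ be its smallest entry, let $0$ index a largest entry, and put $v_\alpha=e_\alpha-e_0$ for $\alpha\ne0$. From here on, $\delta$ is the reciprocal of a sufficiently large integer. Lemmas 3 and 4 are variants of familiar estimates: see Barbour and Xia [1999] for unit shifts and Carter [2002] for the smoothed normal approximation.

**Lemma 3.** *Let $Y\sim\mathrm{Mult}(b,p)$.*

*(a) $\mathrm{TV}(Y,Y+v_\alpha)\le((b+1)p_\alpha)^{-1/2}$. A set with at most $q$ points on each lattice line $y+\mathbb Zv_\alpha$ has probability at most $q((b+1)p_\alpha)^{-1/2}$.*

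*(b) If $w$ is a real combination of the $v_\alpha$ and $g$ has degree at most $d$, then*
$$\Pr[\operatorname{sgn}g(Y)\ne\operatorname{sgn}g(Y+w)]=O\big((1+\|w\|)((b+1)p_*)^{-1/2}\big).$$

*Proof.* (a) Let $Y'\sim\mathrm{Mult}(b+1,p)$. Then
$$\Pr[Y+e_\alpha=y]=\Pr[Y'=y]\,\frac{y_\alpha}{(b+1)p_\alpha}.$$
By Cauchy–Schwarz, $\mathrm{TV}(Y+e_\alpha,Y')\le\frac12((b+1)p_\alpha)^{-1/2}$. The same bound holds for $Y+e_0$ because $p_0\ge p_\alpha$, which proves the first claim.

Along a line, the absolute differences of consecutive probabilities sum to at least twice the largest probability on that line. So the maxima of all lines sum to at most $\mathrm{TV}(Y,Y+v_\alpha)$, which proves the second claim.

(b) Add the components $w_\alpha v_\alpha$ one at a time. On a line in direction $v_\alpha$, the polynomial, shifted by the earlier components, is identically zero or has at most $d$ roots. The step thus changes its sign at no more than $d(|w_\alpha|+1)$ lattice points of the line. Apply (a). ∎

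A small change in the number of agents acts as a translation, and for large numbers any change acts as an affine map.

**Lemma 4.** *Let $X\sim\mathrm{Mult}(m,p)$ and $Y\sim\mathrm{Mult}(b,p)$ with $m\ge b\ge1$.*

*(a) Suppose $m\le(1+\delta)b$. Define $z$ by $z_\alpha=\lfloor(m-b)p_\alpha\rfloor$ for $\alpha\ne0$ and $\sum_\alpha z_\alpha=m-b$. Then $\mathrm{TV}(X,Y+z)=O(\sqrt\delta)$.*

*(b) Suppose $r>0$ and $|br^2-m|\le\delta m$. Then every $B$-function $f$ satisfies*
$$|\mathbb Ef(X)-\mathbb Ef(mp+r(Y-bp))|=O(\delta+Bp_*^{-2}b^{-1/5}).$$

*Proof.* (a) Write $X=Y+Z$ with an independent $Z\sim\mathrm{Mult}(m-b,p)$. For $\alpha\ne0$ and $\mu=(m-b)p_\alpha$,
$$\mathbb E|Z_\alpha-z_\alpha|\le\sqrt\mu+\min(1,\mu)\le2\sqrt\mu.$$
We have $Z-z=\sum_{\alpha\ne0}(Z_\alpha-z_\alpha)v_\alpha$. Conditioning on $Z$ and applying Lemma 3(a) to each unit step bounds the distance by $\sum_{\alpha\ne0}2\sqrt{(m-b)/(b+1)}=O(\sqrt\delta)$.

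(b) Let $p$ have $h\ge2$ entries, the case $h=1$ being trivial. Put $\Sigma=\operatorname{diag}(p)-pp^\top$ and $\Xi=\sum_{\alpha\ne0}\xi_\alpha v_\alpha$, with independent $\xi_\alpha$ uniform on $[-\frac12,\frac12]$. We first show that

$$\mathrm{TV}\big(X+\Xi,\ \mathcal N(mp,m\Sigma)\big)=O(\zeta),\qquad\zeta=p_*^{-2}m^{-1/5}.\tag{4}$$

We may assume that $\zeta$ is small. By Chebyshev's inequality, $\|X-mp\|\le m^{3/5}$ except with probability $O(m^{-1/5})$. For a lattice point $x$ in this range, write $x_\alpha=mp_\alpha(1+\theta_\alpha)$. Then $|\theta_\alpha|\le\zeta$ and $mp_\alpha|\theta_\alpha|^3\le\zeta$. Stirling's formula and the expansion $(1+\theta)\ln(1+\theta)=\theta+\theta^2/2+O(|\theta|^3)$ give

$$\Pr[X=x]=\frac{1+O(\zeta)}{\sqrt{(2\pi m)^{h-1}\prod_\alpha p_\alpha}}\exp\Big(-\sum_\alpha\frac{(x_\alpha-mp_\alpha)^2}{2mp_\alpha}\Big).$$

Up to the factor $1+O(\zeta)$, this is the Gaussian density in the coordinates $\alpha\ne0$. Its exponent varies by $O(m^{-2/5}/p_*)$ over the unit cell around $x$. This proves Eq. (4), and the same argument applies to $Y$.

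By Lemma 3(b), adding $\Xi$ to $X$ or to $Y$ changes the expectation of a $B$-function by $O(B(bp_*)^{-1/2})$. Up to the stated error, the two expectations in the claim are therefore those of $f$ under $\mathcal N(mp,m\Sigma)$ and $\mathcal N(mp,br^2\Sigma)$. These Gaussians have relative entropy $O(\delta^2)$, and hence distance $O(\delta)$ by Pinsker's inequality. ∎

The multinomial itself can be replaced by a distribution with small support.

**Lemma 5.** *Let $Y\sim\mathrm{Mult}(b,p)$ with $p$ rational. One can compute a rational distribution $\tilde Y$ on $\mathrm{poly}(B,1/\delta)$ integer vectors with sum $b$ such that $|\mathbb Ef(Y)-\mathbb Ef(\tilde Y)|=O(\delta)$ for every $B$-function $f$. The time is polynomial in $B$, $1/\delta$, and the bit lengths of $b$ and $p$.*

*Proof.* Assume $b\ge1$, and put $\mu=bp$ and $\Lambda=1/\delta$. For each $\alpha\ne0$, cut the nonnegative integers within $\Lambda\sqrt{\mu_\alpha}$ of $\mu_\alpha$ into $O(\Lambda^3)$ intervals of at most $\lceil\sqrt{\mu_\alpha}/\Lambda^2\rceil$ integers. Their products are boxes, with $y_0$ determined by the sum. By Chebyshev's inequality, the boxes carry probability $1-O(\delta)$.

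If side $\alpha$ of a box has more than one point, then $\sqrt{\mu_0}\ge\sqrt{\mu_\alpha}>\Lambda^2$. Within the box, $|y_0-\mu_0|=O(\Lambda\sqrt{\mu_0})$, so
$$\frac{\Pr[Y=y+v_\alpha]}{\Pr[Y=y]}=\frac{y_0/\mu_0}{(y_\alpha+1)/\mu_\alpha}=1+O(\Lambda/\sqrt{\mu_\alpha}).$$
The side has at most $\sqrt{\mu_\alpha}/\Lambda^2$ steps. Probabilities within a box thus agree up to a factor $1+O(\delta)$.

It follows that $Y$ is within TV distance $O(\delta)$ of a mixture of uniform distributions on boxes. Each weight is proportional to the size of the box times the probability of a corner. Rational weights with total error $O(\delta)$ can be computed in the stated time, by evaluating $\ln i!$ directly for $i\le\Lambda$ and by Stirling's formula for $i>\Lambda$.

Finally, replace the uniform distribution on each side by $B\Lambda$ equally weighted quantiles. This changes its distribution function by at most $\delta/B$. Along a line, a $B$-function has $O(B)$ constant pieces, so its expectation changes by $O(\delta)$. The sides of a box are independent and can be replaced one at a time. ∎

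### 3.3 POLICY TEMPLATES

We treat two cases together. In the *linear case*, $d=1$ and we set $\eta=1$. In the *noisy case*, the model is $\eta$-noisy. Let $\epsilon\in(0,1)$, and put

$$1/\delta=\lceil C_1J^2\epsilon^{-2}\eta^{-\tau}\rceil,\qquad Q_0=(2^L/\delta)^{C_2},$$

where $C_1$ and $C_2$ are sufficiently large integers that depend only on the dimensions.

Starting from $b=0$, cut the nonnegative integers into consecutive intervals $[b,b+\lfloor\delta b\rfloor]$. Stop at the first left endpoint $Q\ge Q_0$, and let the last interval be $[Q,\infty)$. There are $O(\delta^{-1}\log Q)$ intervals.

A *regime* assigns to each $\pi\in\Pi$ one interval, with left endpoint $b_\pi$. We call $\pi$ *fixed* if its interval is a single point, *large* if it is $[Q,\infty)$, and *medium* otherwise. Medium and large policies have $b_\pi\ge1/\delta$.

A regime has a bounded number of real variables $u=(m,z,r)$. These are $m_\pi$ for every $\pi$, a vector $z^\sigma_\pi$ on the support of $p^\sigma_\pi$ for every $\sigma$ and medium $\pi$, and $r_\pi$ for every large $\pi$. The linear constraints are

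$$\begin{gathered}m_\pi\text{ lies in its interval},\qquad\textstyle\sum_\alpha z^\sigma_{\pi,\alpha}=m_\pi-b_\pi,\\0\le D\big((m_\pi-b_\pi)p^\sigma_{\pi,\alpha}-z^\sigma_{\pi,\alpha}\big)\le D-1\quad(\alpha\ne0).\end{gathered}\tag{5}$$

At integer points, they say exactly that $z^\sigma_\pi$ is the vector of Lemma 4(a). The remaining constraints are

$$r_\pi\ge1,\qquad Qr_\pi^2=m_\pi.\tag{6}$$

For an array $y$, define

$$x^\sigma_\pi(u,y)=\begin{cases}y_\pi&\pi\text{ fixed},\\y_\pi+z^\sigma_\pi&\pi\text{ medium},\\m_\pi p^\sigma_\pi+r_\pi(y_\pi-Qp^\sigma_\pi)&\pi\text{ large}.\end{cases}$$

Let $Y^\sigma$ have independent blocks $Y^\sigma_\pi\sim\mathrm{Mult}(b_\pi,p^\sigma_\pi)$. Let $\tilde Y^\sigma$ have the independent blocks given by Lemma 5 with $B=2\tau J$. The *surrogate utility* is

$$V(u)=\sum_\sigma\mathbb E\,F_\sigma\big(x^\sigma(u,\tilde Y^\sigma)\big).$$

**Lemma 6.** *Let $(m,z)$ be an integer solution of Eq. (5). Suppose that $r_\pi\ge1$ and $|Qr_\pi^2-m_\pi|\le\delta Q$ for all large $\pi$. Then $|U(m)-V(m,z,r)|\le\epsilon/4$.*

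*Proof.* In Eq. (3), replace the blocks $X^\sigma_\pi$ by $x^\sigma_\pi(u,Y^\sigma)$ one at a time, conditioning on the other blocks. A fixed block causes no error. A medium block causes an error of $O(\sqrt\delta)$ by Lemma 4(a). A large block causes an error of $O(\delta+JD^2Q^{-1/5})=O(\delta)$ by Lemma 4(b) and the choice of $C_2$.

Replacing the blocks of $Y^\sigma$ by those of $\tilde Y^\sigma$ adds $O(\delta)$ by Lemma 5. The total is $O(\sqrt\delta)$, which is at most $\epsilon/4$ by the choice of $C_1$. ∎

A *probe* is a polynomial
$$G(u)=g_j\big(c_t(x^\sigma(u,y))\big),\qquad y\in\operatorname{supp}\tilde Y^\sigma,$$
for some $j$, $t$, and $\sigma$. Probes have degree at most $d$, and their signs determine $V(u)$.

**Definition 3.** *A* template *is a regime together with a sign vector that its probes attain at some real solution of Eqs. (5) and (6). The solutions with these signs are its* points. *The common value of $V$ at these points is its* score.

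Templates do not depend on $\boldsymbol n$. Their points, however, may use fractional numbers of agents, and rounding can flip a threshold. Eq. (6) is not convex, so (F2) cannot search a template directly. We will enforce exactly those probes that large policies do not randomise, and show that the other probes tolerate rounding.

In the linear case, call a probe *rigid* if, in the block of every large $\pi$, the linear part of $g_j\circ c_t$ vanishes on all directions $v_\alpha$ of $p^\sigma_\pi$. Within a regime, this depends only on $(j,t,\sigma)$. The linear part then has a common integer value $\lambda_\pi$ on the unit vectors of the support, so a large block contributes exactly $\lambda_\pi m_\pi$. A rigid probe is therefore an affine function of $(m,z)$ with integer coefficients. Apart from the constant term, these coefficients have magnitude $2^{O(L)}$.

For a template and sizes $\boldsymbol n$, let $\mathcal P(\boldsymbol n)$ be the polyhedron in $(m,z)$ given by Eqs. (1) and (5). In the linear case, add for each rigid probe the constraint $G\le-1$, $G=0$, or $G\ge1$, according to its sign in the template.

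**Lemma 7.** *There is a computable radius $\rho$, with $\rho=2^{O(L)}$ in the linear case and $\rho=O(1)$ in the noisy case, such that the following holds. Let $u=(m,z,r)$ be a point of a template with $(m,z)\in\mathcal P(\boldsymbol n)$.*

*(a) If $\mathcal P(\boldsymbol n)$ has an integer point, then it has one within $\rho$ of $(m,z)$.*

*(b) Every integer point $(m',z')$ of $\mathcal P(\boldsymbol n)$ within $\rho+2$ of $(m,z)$ satisfies $|U(m')-V(u)|\le\epsilon/2$.*

*Proof.* (a) In the linear case, the constraint matrix has a bounded number of columns and integer entries of magnitude $2^{O(L)}$, so (F3) applies. The numbers $Q$, $b_\pi$, $y$, and $\boldsymbol n$ occur only on the right-hand sides. Hence $\rho$ does not depend on them, and $C_2$ may be chosen after $\rho$.

In the noisy case, round each $m_\pi$ up or down so as to preserve the integer sums in Eq. (1). The entries stay in their intervals. Eq. (5) then determines an integer vector $z'$ within $O(1)$ of $z$.

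(b) Put $u'=(m',z',r)$, leaving $r$ unchanged. Since $|Qr_\pi^2-m'_\pi|\le\rho+2\le\delta Q$, Lemma 6 gives $|U(m')-V(u')|\le\epsilon/4$. It remains to compare $V(u')$ with $V(u)$.

Fix $\sigma$. Because $r$ is unchanged, the difference $x^\sigma(u',y)-x^\sigma(u,y)$ does not depend on $y$, and its norm is at most $\rho+2$. Call $y$ *bad* if some $g_j\circ c_t$ has different signs at these two arrays. In the linear case, we count only non-rigid $(j,t,\sigma)$ here, since $\mathcal P(\boldsymbol n)$ preserves the signs of rigid probes.

The terms of $V(u)$ and $V(u')$ for $\sigma$ differ by at most $2\tau\Pr[\tilde Y^\sigma\text{ is bad}]$. The indicator of being bad is a $2\tau J$-function. By Lemma 5, this probability is within $O(\delta)$ of $\Pr[Y^\sigma\text{ is bad}]$, which we now bound.

*Linear case.* Fix a non-rigid $(j,t,\sigma)$. The two values of the test differ by at most some $\rho'=2^{O(L)}$. A change of sign therefore requires $|g_j(c_t(x^\sigma(u,y)))|\le\rho'$.

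By non-rigidity, there are a large $\pi$ and a direction $v_\alpha$ such that one step of $y_\pi$ changes this value by $r_\pi$ times a nonzero integer. As $r_\pi\ge1$, each lattice line in that direction has at most $2\rho'+1$ such points. Conditioning on the other blocks, Lemma 3(a) bounds the probability by $(2\rho'+1)\sqrt{D/Q}\le\delta/J$. Summing over $j$ and $t$ gives $O(\delta)$.

*Noisy case.* Every $p^\sigma_\pi$ has full support, with entries at least $\eta^\tau$. The histograms $c_t(x)$ depend only on the sums $\sum_{\pi\in\Pi_k}x_\pi$. Passing from $u$ to $u'$ changes the $k$-th sum by a vector $w_k$ of norm $O(1)$. Its entries sum to zero because $m$ and $m'$ both satisfy Eq. (1).

If all policies in $\Pi_k$ are fixed, then $w_k=0$. Otherwise, choose a medium or large $\pi\in\Pi_k$. The change has the same effect as shifting $y_\pi$ by $w_k$ or by $w_k/r_\pi$, respectively. Since $b_\pi\ge1/\delta$, applying Lemma 3(b) to one partition at a time, and summing over $j$ and $t$, gives $O(J\sqrt{\delta/\eta^\tau})$.

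In both cases, the choice of $C_1$ yields $|V(u)-V(u')|\le\epsilon/4$. ∎

This leads to the main result.

**Theorem 1.** *Fix the dimensions. Consider a threshold model of size $L$ that has degree 1 (then set $\eta=1$) or is $\eta$-noisy, and let $\epsilon\in(0,1)$. There is a bound $W=\mathrm{poly}(L,1/\epsilon,1/\eta)$ with the following properties.*

*(i) There are at most $W$ templates. They and their scores can be computed in time $W$, without knowing the partition sizes.*

*(ii) Given $\boldsymbol n$, a deterministic algorithm discards some templates and turns each remaining one into a counted policy for $\boldsymbol n$, whose utility is within $\epsilon/2$ of the score. It uses at most $W\log(2N)$ arithmetic operations on integers of at most $W\log(2N)$ bits.*

*(iii) Every counted policy for $\boldsymbol n$ has utility within $\epsilon/2$ of the score of a remaining template. In particular, the remaining template with the highest score yields an $\epsilon$-optimal joint policy.*

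*Proof.* (i) We have $\log Q=O(L+\log(1/\delta))$, and $|\Pi|$ is fixed. So the number of regimes is polynomial in $L$ and $1/\delta$. By Lemma 5, the same holds for the number of probes and the time to construct them. After multiplication by $D^d$, their coefficients are integers of $O(\log Q)$ bits.

Applying (F1) to the probes and the constraints lists the templates. Each score is computed from the sign vector by evaluating the circuit.

(ii) Process each template in three steps.

1. Use (F1) to decide whether the template has a point with $(m,z)\in\mathcal P(\boldsymbol n)$. If it has none, discard it.
2. Bisect the coordinates of $(m,z)$ in turn, using (F1) to retain such a point. Stop with a unit cube that contains the $(m,z)$-part of such a point and has an integer corner $w$.
3. Use (F2) to search for an integer point $(m',z')$ of $\mathcal P(\boldsymbol n)$ within $\rho+1$ of $w$. Output $m'$ if there is one, and discard the template otherwise.

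By Lemma 7(b), the utility of an output is within $\epsilon/2$ of the score.

All coordinates in $\mathcal P(\boldsymbol n)$ have magnitude $O(N)$. Steps 1 and 2 therefore make $O(\log(2N))$ calls to (F1), with coefficients of $O(\log Q+\log N)$ bits. In Step 3, translate the origin to $w$. Each inequality then holds on the whole search box, fails on the whole box, or has a right-hand side of $O(L)$ bits. The instance passed to (F2) thus has a size bounded independently of $N$.

(iii) Let $m$ be a counted policy for $\boldsymbol n$. It determines a regime, an integer vector $z$ through Eq. (5), and $r$ through Eq. (6). So $u=(m,z,r)$ is a point of some template. Rigid probes take integer values at $u$, and hence $(m,z)\in\mathcal P(\boldsymbol n)$.

This template passes Step 1. Since $\mathcal P(\boldsymbol n)$ has an integer point, Lemma 7(a) shows that it also passes Step 3. By Lemma 6, its score is within $\epsilon/4$ of $U(m)$. Taking an optimal $m$ and using (ii) proves the last claim. ∎

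Combining the theorem with Lemma 2(b) covers normalised models, for which sharing policies fails.

**Corollary 1.1.** *Fix the dimensions, and consider normalised isomorphic models as in Lemma 2(b), with rewards scaled as in Eq. (2). Suppose that $\phi$ is a product over partitions (then set $\eta=1$), or that the actuators are $\eta$-noisy. Then an $\epsilon$-optimal joint policy can be computed in time polynomial in the size of the tables, $\log N$, $1/\epsilon$, and $1/\eta$.*

Braun et al. [2022] also ask how many agents are needed to reach a utility $U_{\min}$. With thresholds, the optimal utility need not be monotone in the partition sizes, and the optimal policy changes with them. Templates still answer the query.

**Corollary 1.2.** *Fix the dimensions. For a threshold model of degree 1 and a rational $U_{\min}$, let $N^*$ be the least total number of agents with which utility at least $U_{\min}$ is attainable, or $\infty$ if there is none. In time polynomial in the input length and $1/\epsilon$, one can either correctly report that $N^*=\infty$, or compute sizes with $N\le N^*$ and a counted policy of utility at least $U_{\min}-\epsilon$.*

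*Proof.* For a budget $N'$, replace Eq. (1) by $\sum_{\pi\in\Pi_k}m_\pi\ge1$ for all $k$ and $\sum_\pi m_\pi\le N'$. These constraints are linear with coefficients in $\{0,\pm1\}$, so the proofs of Lemma 7 and Theorem 1 for the linear case still apply.

Accept $N'$ if a template of score at least $U_{\min}-\epsilon/2$ remains. An accepted budget yields a policy of utility at least $U_{\min}-\epsilon$ with at most $N'$ agents. Every budget $N'\ge N^*$ is accepted.

Suppose that $N^*<\infty$. Take the template of a witness and drop the budget constraint. By (F1), the template has a point of norm $2^{\mathrm{poly}(L,1/\epsilon)}$ whose $(m,z)$-part lies in the polyhedron. By Lemma 7(a), the polyhedron has an integer point within $\rho$ of it. Hence a computable budget $N_0=2^{\mathrm{poly}(L,1/\epsilon)}$, independent of the witness, is accepted.

If $N_0$ is rejected, report $N^*=\infty$. Otherwise, bisect between $0$ and $N_0$, keeping a rejected lower end and an accepted upper end. This finds an accepted $N'$ for which $N'-1$ is rejected, so $N'\le N^*$. ∎

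### 3.4 LIMITS OF TRACTABILITY

Theorem 1 allows an additive error and requires linearity or noise. The next result shows that neither restriction can simply be dropped. Its first part uses an encoding by residues in the style of Stockmeyer and Meyer [1973].

**Theorem 2.** *With partition sizes in binary and suitable fixed dimensions, the following problems are NP-hard.*

*(a) Computing a counted policy whose utility is within any given constant factor of the optimum, in threshold models of degree 1 with rewards in $[0,1]$.*

*(b) Distinguishing optimal utility at least $0.9$ from at most $0.1$ with exact actuators, both in threshold models of degree 2 and in normalised isomorphic models.*

*Unless P = NP, models of degree 1 also admit no $\epsilon$-optimal algorithm with running time $\mathrm{poly}(L,\log N,\log(1/\epsilon))$.*

*Proof.* (a) Approximating a maximum independent set within any constant factor is NP-hard [Arora and Safra, 1998]. Given a graph on $J$ vertices, orient its edges and assign the first primes $q_e$ to them. For a vertex $j$, let $q_j=\prod_{e\ni j}q_e$. Let $h_j\in[0,q_j)$ be congruent to 0 modulo $q_e$ if $j$ is the tail of $e$, and to 1 if it is the head.

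For every integer $x$, the set $I(x)=\{j:x\equiv h_j\pmod{q_j}\}$ is independent. By the Chinese remainder theorem, every independent set is contained in some $I(x)$ with $0\le x\le n_1:=\prod_eq_e$.

Use one state, $\tau=1$, and two partitions with two actions each. Partition 1 has $n_1$ agents with exact actuators, of which $x$ choose the first action. Partition 2 has $2M$ agents, where $M=2n_1^2$, and its actuators execute a uniformly random action. Its first action thus has a count $Y\sim\mathrm{Bin}(2M,\frac12)$. The reward is the fraction of the tests
$$g_j=x-h_j-q_j(Y-M)$$
that vanish.

Test $j$ can vanish only if $j\in I(x)$. In that case it vanishes at exactly one value $Y=M+i$, with $|i|\le n_1$. With $\beta=\Pr[Y=M]$,
$$1\ge\frac{\Pr[Y=M+i]}\beta=\prod_{l=1}^{|i|}\Big(1-\frac{2l-1}{M+l}\Big)\ge1-\frac{i^2}M\ge\frac12.$$
The utility therefore lies between $\beta|I(x)|/(2J)$ and $\beta|I(x)|/J$. A constant-factor policy thus yields a constant-factor independent set.

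Moreover, $\beta\ge1/(2M+1)$. So the additive error $\epsilon=1/(4J(2M+1))$, which has polynomial bit length, already gives a factor of 2. This proves the final claim.

(b) Deciding whether $\lambda_1x^2+\lambda_2y=\lambda_3$ has a solution in natural numbers, for given positive integers $\lambda_i$, is NP-complete [Manders and Adleman, 1978]. Take $n=2\lambda_3$ agents with three actions, and let $x$ and $y$ count the first two. With $\tau=1$, reward 1 for satisfying the equation and 0 otherwise proves the claim for degree 2.

For normalised models, add a second partition of $n$ agents with two actions, and let $x'$ count its first action. Let $Z_1$ and $Z_2$ be the sums of all counts in the two partitions, both equal to $n$. The following are bilinear forms in the two histograms:
$$\begin{aligned}H_0&=Z_1Z_2/(2n^2)=\tfrac12,\\H_1&=xZ_2-Z_1x'=n(x-x'),\\H_2&=n^2\lambda_1xx'+n\lambda_2yZ_2-\lambda_3Z_1Z_2=n^2(\lambda_1xx'+\lambda_2y-\lambda_3).\end{aligned}$$
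Add a third partition with one action and $n_3$ agents, where $n_3$ is the largest absolute coefficient of these forms, rounded up.

Use five states, one for each form $H\in\{H_0,\pm H_1,\pm H_2\}$, and trivial observations. The factor for entering state $H$ is $\exp(10H_{a_1a_2}/n_3)$, where $H_{a_1a_2}$ is the coefficient of $c_{1,a_1}c_{2,a_2}$. Round it to a rational with relative error at most $1/(100n^2n_3)$. This takes polynomially many bits and gives $|\ln\Phi-10H|\le0.02$.

Let $\tau=2$ and $\gamma=1$. Give reward 1 in state $H_0$ and 0 elsewhere, and start in another state. If $H_1=H_2=0$, the utility is at least $e^5/(e^5+4e^{0.04})>0.9$. Otherwise, one of the four integer-valued forms is at least 1, and the utility is at most $e^{-4.96}<0.1$. The first case is attainable exactly when the equation has a solution. ∎

### 3.5 DISCUSSION

**Expressiveness** By Lemma 1, a strict isomorphic model cannot describe a swarm that changes the condition of a patient. A threshold model of degree 1 can describe a therapeutic window with two tests, and can couple partitions through weighted sums of counts. Correlated observations are covered when they stem from a common cause with boundedly many values, which can be added to the state.

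**Comparison with Earlier Bounds** For fixed dimensions, the dependence on $N$ is as follows.

| Models | Candidates | Operations | Guarantee |
|---|---|---|---|
| Strict isomorphic [Braun et al., 2022] | independent of $N$ | $O(\log N)$ | exact |
| Counting [Karabulut and Braun, 2026] | $\mathrm{poly}(N)$ | $\mathrm{poly}(N)$ | exact |
| Linear or noisy thresholds (Theorem 1) | $W$, independent of $N$ | $W\log(2N)$ | additive $\epsilon$ |

Theorem 1 does not replace the exact solution of strict isomorphic models, and Theorem 2(a) shows that exactness does not extend to the larger class unless P = NP. Some restriction on counting models is also unavoidable. If a table rewards a single unknown histogram, finding it takes $\Omega(N)$ look-ups.

**Size of the Bound** The degree of the polynomial $W$ grows with $|\Pi|$, which is doubly exponential in the horizon. The exponent of $N$ in the number of counted policies grows in the same way. Theorem 1 is a statement about complexity, and no claim of practical efficiency is made.

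**From Templates to Agents** The output lists how many agents follow each deterministic local policy, which takes $O(\log N)$ bits. Any assignment with these numbers has the same utility. The agents need neither communication nor shared randomness at run time.

## 4 CONCLUSION & FUTURE WORK

For fixed dimensions and up to an additive error, the benefits of isomorphic lifting extend to swarms that act through thresholds. With conditionally independent observations, and with linear thresholds or noisy actuators, one ranked list of templates serves all partition sizes. Instantiating it takes a number of operations logarithmic in $N$. Constant relative error for linear thresholds, and small constant additive error for noise-free quadratic thresholds, are both NP-hard.

Open directions include sensors with general counting symmetry, infinite horizons, and a smaller degree for $W$.
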